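# A Doubling Argument for the Domination Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Galkovsky, Gärtner and Rublev have shown that the LP-type algorithm of Matoušek, Sharir and Welzl may discard dominated constraints without losing its expected linear runtime. Here the combinatorial dimension $\delta$ is fixed, primitive operations take constant time, and the initial basis has a value other than $-\infty$.

We give a shorter proof of this theorem. Every recursive call receives a rank between $1$ and $\delta$, and taking one more rank into account multiplies the expected work by at most a constant. This replaces the two-parameter recurrences of earlier proofs.

A weighted version of the same count bounds the expected number of violation tests on $n>\delta$ constraints by $2^{\delta+1}(n-\delta)$. This is half the original bound.

## 1 Introduction

Sharir and Welzl [9] introduced LP-type problems as a common abstraction of linear programming, smallest enclosing ellipsoids and related problems. Their algorithm, further analyzed with Matoušek [7], goes through $n$ constraints in random order and maintains a *basis*: at most $\delta$ constraints that determine the optimum so far. A constraint that violates the basis causes a recursive call on the constraints seen up to that point.

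The *domination heuristic* of Galkovsky, Gärtner and Rublev [2] withholds from these calls all constraints that have been recognized as redundant. For smallest enclosing ellipses, these are points in the convex hull of the current basis. The main theorem of [2] (Theorem 3.2 there) says that the expected runtime remains $O(n)$ for fixed $\delta$. This needs a proof, since discarding a constraint can change all later bases.

The proof in [2], adapted from [3], gives a bound of $2^{\delta+2}(n-\delta)$ violation tests. It derives a recurrence in the input size and the *hidden dimension*, settles the base case by a charging argument, and solves the recurrence by induction on both parameters.

The simplest related analysis we know is that of Har-Peled [6, Section 2.2], see also [5]. It concerns a different algorithm, which has no domination test but also works for violator spaces. It has three parts: the recursion depth is at most $\delta$, the $i$-th constraint causes a call with probability at most $\delta/i$, and the resulting recurrence in depth and size solves to $O(\delta^{\delta+1}n)$.

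In this paper, we prove the theorem of [2] by counting the work directly. The idea is easiest to see if all bases have size $\delta$. We give the initial call rank $0$, and every other call a rank in $\{1,\dots,\delta\}$ that exceeds the rank of its caller. For any $r$, the $i$-th step of a call starts a call of rank $r$ with probability at most $1/i$, and that call has at most $i$ steps of its own. In expectation, rank $r$ therefore contributes no more steps than all smaller ranks together. So the work at most doubles $\delta$ times. If the sizes of the bases vary, the factor $2$ merely becomes another constant.

The ingredients have a history. The probability bound is backwards analysis, as used by Seidel [8]. Our ranks come from sorting constraints by the value that remains after their removal. This order, and the fact that its first elements get locked into the basis, are the ideas behind the hidden dimension [7, 9]. What we have not seen elsewhere is the summation by rank over the whole execution. With it, the theorem needs neither a recurrence in the input size nor a base case. Compared with [6], one lemma also replaces the separate bounds on the depth and on the number of constraints that can cause a call.

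Section 2 recalls the framework and the algorithm. Section 3 contains the complete proof of the theorem, for an initial basis of value other than $-\infty$. Section 4 shows that nothing is lost against [2]: we improve its constant by a factor of two, and we determine what happens for an initial basis of value $-\infty$.

## 2 The Abstract Framework

**2.1 LP-type Problems** Let $H$ be a finite set of *constraints*. Let $w$ assign to each subset of $H$ a *value* in a linearly ordered set with smallest element $-\infty$. We write $G+h$ for $G\cup\{h\}$ and $G-h$ for $G\setminus\{h\}$, and we say that $h$ *violates* $G$ if $w(G)<w(G+h)$. The pair $(H,w)$ is an *LP-type problem* if it has the following two properties.

**CONDITION 2.1. (Monotonicity)** If $F\subseteq G\subseteq H$, then $w(F)\le w(G)$.

**CONDITION 2.2. (Locality)** If $F\subseteq G\subseteq H$ and $w(F)=w(G)\ne-\infty$, then every constraint that violates $G$ also violates $F$.

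A set $B$ is a *basis* if $w(B-h)<w(B)$ for all $h\in B$. It is a *basis of* $G$ if moreover $B\subseteq G$ and $w(B)=w(G)$. The *combinatorial dimension* $\delta$ is the largest size of a basis.

**2.2 The Domination Heuristic** The following notion is from [2].

**DEFINITION 2.1.** *A constraint $h$ is dominated by a set $B$ if every subset of $H$ that is violated by $h$ is also violated by some element of $B$.*

For a basis $C$ and a constraint $h\notin C$, the algorithm uses three primitive operations.

**Violation test** Decides whether $h$ violates $C$.

**Basis computation** Returns a basis of $C+h$, provided that $h$ violates $C$.

**Domination test** Returns a truth value $\mathrm{dom}(h,C)$. It may be *true* only if $h$ is dominated by $C$, while *false* is always permitted.

Algorithm 2.1 is Algorithm 3.3 of [2], with a separate name $C$ for the current basis. Every call draws its order uniformly and independently of the past.

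**ALGORITHM 2.1.** The LP-type algorithm with domination heuristic

**Data:** A set $G\subseteq H$ and a basis $B\subseteq G$ with $w(B)\neq-\infty$
**Result:** A basis of $G$

```
MSW_D(G, B) begin
  F ← B;  C ← B;
  foreach h ∈ G \ B in random order do
    if not dom(h, C) then
      F ← F + h;
      if h violates C then
        C ← MSW_D(F, basis(C + h));
      end
    end
  end
  return C
end
```

We need $w(B)\ne-\infty$ only in order to apply locality. If locality also holds at the value $-\infty$, then every initial basis is admissible, including $B=\emptyset$. Section 4.2 treats the remaining case.

## 3 Complexity Analysis

**Steps.** Consider a call with arguments $(G,B)$ and random order $h_1,h_2,\dots$, and put
$$P_i=B\cup\{h_1,\dots,h_i\}.$$
The set $P_i$ *includes* the discarded constraints, so it does not depend on the domination tests made during the call. We refer to the $i$-th iteration of the loop as the *step* $(P_i,h_i)$. The *length* of the call is its number of steps, $|G\setminus B|$. Steps of deeper calls do not count towards the length.

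We begin with the routine proof of correctness.

**LEMMA 3.1.** *A call with $w(B)\neq-\infty$ terminates and returns a basis of $G$. If one of its steps $(P,h)$ starts a call with arguments $(G',B')$, then*
$$B'\subseteq G'\subseteq P\qquad\text{and}\qquad w(P-h)<w(B').\tag{3.1}$$

*Proof.* There are finitely many values, so we may assume the lemma for initial bases of larger value. We claim that after $i$ steps, $C\subseteq F\subseteq P_i$ and $w(C)=w(F)=w(P_i)$. This holds for $i=0$, and the inclusions are clearly maintained.

A step preserves $w(C)=w(F)$. If $h$ is discarded, neither set changes. If $h$ is kept and does not violate $C$, then it does not violate $F$, by locality. Otherwise, the recursive call returns a basis of the new set $F$.

Each constraint in $P_i\setminus F$ is dominated by a subset of $F$, so it violates no superset of $F$. Adding these constraints to $F$ one at a time gives $w(F)=w(P_i)$.

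The claim shows that the output is a basis of $G$. It also gives (3.1), because $w(B')=w(C+h)>w(C)=w(P-h)$. ∎

From here on, we use only (3.1), monotonicity and the bound $\delta$ on the size of a basis.

**Ranks.** The *list* of a set $P\subseteq H$ consists of its elements $g$, sorted by increasing $w(P-g)$. Ties are broken by a fixed numbering of $H$, and positions are counted from $1$.

**DEFINITION 3.1.** *The initial call has rank $0$. The rank of a call started by the step $(P,h)$ is the position of $h$ in the list of $P$.*

**LEMMA 3.2.** *If a call with arguments $(G,B)$ has rank $r$, then $r\le|B|\le\delta$, and every call that it starts has rank larger than $r$.*

*Proof.* This is clear for $r=0$. Otherwise, the call was started by a step $(P,h)$. Let $g$ be one of the first $r$ elements in the list of $P$. By (3.1),
$$w(P-g)\le w(P-h)<w(B).$$
Hence $B$ is contained in $P$ but not in $P-g$. This means that $g\in B$, and $r\le|B|$ follows.

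Every step $(P',h')$ of the call satisfies $B\subseteq P'-h'$ and $P'\subseteq P$. Therefore $g\in P'$ and
$$w(P'-g)\le w(P-g)<w(B)\le w(P'-h').$$
So all $r$ elements $g$ precede $h'$ in the list of $P'$. ∎

**The count.** Fix a call and condition on everything that happens before it draws its order. This determines its arguments $(G,B)$, its rank and its length. If we also fix $P_i$, then $h_i$ is uniformly distributed over the $i$ elements of $P_i\setminus B$. At most one of them has position $r$ in the list of $P_i$. Thus, for every $r\geq 1$,
$$\Pr[\text{step } i \text{ starts a call of rank } r]\le 1/i.\tag{3.2}$$

Let $X_r$ be the expected total length of all calls of rank at most $r$.

**LEMMA 3.3.** *For $1\le r\le\delta$, we have $X_r\le(\delta-r+2)\,X_{r-1}$.*

*Proof.* By Lemma 3.2, a call of rank $r$ is started by one of the steps counted in $X_{r-1}$. Suppose that this is step $i$ of its call. By (3.1) and Lemma 3.2, the new call has length at most
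$$|P_i|-r\le i+\delta-r\le(\delta-r+1)\,i.$$
By (3.2), each step counted in $X_{r-1}$ therefore contributes at most $\delta-r+1$ to the total length of the calls of rank $r$, in expectation. Summing over these steps gives $X_r-X_{r-1}\le(\delta-r+1)X_{r-1}$. ∎

If the initial call has at most $n$ constraints, then $X_0\le n$. No rank exceeds $\delta$, so the expected total number of steps is $X_\delta\le(\delta+1)!\,n$.

A step uses each primitive at most once and starts at most one call. For fixed $\delta$, setting up a call of length $m$ takes time $O(m+1)$. We have thus proved the following.

**THEOREM 3.1.** *Let $(H,w)$ be an LP-type problem of combinatorial dimension $\delta$. Let $G\subseteq H$ have at most $n$ elements, and let $B\subseteq G$ be a basis with $w(B)\ne-\infty$. Then Algorithm 2.1 returns a basis of $G$ after an expected number of at most $(\delta+1)!\,n$ steps. For fixed $\delta$ and constant-time primitives, its expected runtime is $O(n)$.*

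With $G=H$, this is the theorem of [2].

If all bases that occur have size exactly $\delta$, then $X_0\le n-\delta$, and a call started by step $i$ has length at most $i$. The same proof then gives $X_r\le2X_{r-1}$, and hence the bound $2^\delta(n-\delta)$.

## 4 Two Refinements

**4.1 The Dependence on the Dimension** Doubling also works for bases of varying size, if the steps on very few constraints are counted separately.

The *size* of a step $(P,h)$ is $|P|$. The step is *small* if its size is at most $\delta+1$, and *large* otherwise. The *opening* of a call consists of its small steps, together with all steps nested in them at any depth. We count these by encoding paths in the recursion tree, a device familiar from [1, 4].

**LEMMA 4.1.** *The opening of a call of rank $q$ has fewer than $2^{\delta+1-q}$ steps.*

*Proof.* For a step in the opening, consider the chain of nested steps that begins in the given call and ends with this step. Let $t_1,\dots,t_j$ be their sizes. The steps of one call have distinct sizes, so this sequence identifies the step.

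By (3.1), we have $\delta+1\ge t_1\ge\dots\ge t_j$. By Lemma 3.2, the last step belongs to a call of rank at least $q+j-1$, whose initial basis has at least that many elements. Hence $t_j\ge q+j$. The numbers
$$t_1>t_2-1>\dots>t_j-(j-1)$$
therefore form a nonempty subset of $\{q+1,\dots,\delta+1\}$, and this subset determines the sequence. ∎

**THEOREM 4.1.** *Under the assumptions of Theorem 3.1, and for $n>\delta$, the expected number of steps is at most $2^{\delta+1}(n-\delta)$. The same bound holds for the expected number of uses of each primitive.*

*Proof.* A *main call* is the initial call or a call started by a large step. Sizes do not increase along a chain of nested steps. Every step is therefore a large step of a main call, or lies in the opening of a main call.

For a main call $c$, let $q_c$ be its rank and $L_c$ its number of large steps. Define
$$Y_r=\mathbb E\Big[\sum_{c\,:\,q_c\le r}\big(L_c+2^{\,r-q_c}\big)\Big],$$
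where the sum ranges over main calls. By Lemma 4.1, the expected number of steps is at most $2Y_\delta$.

A main call on at most $t$ constraints, where $t>\delta$, satisfies $L_c+1\le t-\delta$. In particular, $Y_0\le n-\delta$.

Now pass from $Y_{r-1}$ to $Y_r$. The powers of two that are already present double. Each new main call has rank $r$ and is started by a large step counted in $Y_{r-1}$. If this is step $i$ of its call, the new call contributes at most $|P_i|-\delta\le i$, and by (3.2) it arises with probability at most $1/i$. In expectation, the new calls thus contribute no more than the terms $L_c$ already present.

It follows that $Y_r\le2Y_{r-1}$, and so $2Y_\delta\le2^{\delta+1}(n-\delta)$. ∎

**4.2 Unbounded Initial Bases** The only possible basis of value $-\infty$ is the empty set, which [2] suggests as a starting point. With locality as in Condition 2.2, this does not always produce the right answer. For smallest enclosing ellipses as modeled in [2], all singletons have value $-\infty$, so the algorithm never leaves the empty basis. The runtime bound of [2] holds nevertheless.

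**PROPERTY 4.1.** *Suppose that $w(\emptyset)=-\infty$, $|G|\le n$ and $n>\delta$. Then the call with arguments $(G,\emptyset)$ leads to at most $2^{\delta+2}(n-\delta)$ steps in expectation. It returns a basis of $G$ if and only if $w(G)=-\infty$ or some constraint in $G$ violates $\emptyset$.*

*Proof.* If no constraint in $G$ violates $\emptyset$, the algorithm returns $\emptyset$ after at most $n\le(\delta+1)(n-\delta)$ steps. This output is correct exactly if $w(G)=-\infty$.

Otherwise, a first recursive call takes place, because a constraint that violates $\emptyset$ is not dominated by $\emptyset$. Theorems 3.1 and 4.1 apply to this call. After it returns, we have $w(C)=w(F)\ne-\infty$, and the proof of Lemma 3.1 applies to the rest of the execution. So the output is correct, and all later calls satisfy (3.1).

If we leave out the first recursive call and its descendants, the proof of Theorem 4.1 therefore applies to the remaining steps. Each of the two parts has at most $2^{\delta+1}(n-\delta)$ steps in expectation. ∎

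## 5 Conclusion

We have derived the expected linear runtime of the domination heuristic in fixed dimension from two facts. Ranks increase along the recursion without exceeding $\delta$, and step $i$ produces any given rank with probability at most $1/i$. The heuristic enters the count only through (3.1), so the same bounds hold for any other rule of discarding constraints that preserves this property.

The argument gives one upper bound for the algorithm with and without the heuristic. It does not compare the two on an individual input, and it leaves open how much the heuristic saves on random inputs.

## References

[1] O. Friedmann, T. D. Hansen, and U. Zwick. Random-Facet and Random-Bland require subexponential time even for shortest paths. arXiv:1410.7530, 2014.

[2] T. Galkovsky, B. Gärtner, and B. Rublev. The domination heuristic for LP-type problems. In *Proc. Workshop on Algorithm Engineering and Experiments (ALENEX)*. SIAM, 2009.

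[3] B. Gärtner. *Randomized Optimization by Simplex-Type Methods*. PhD thesis, Freie Universität Berlin, 1995.

[4] B. Gärtner. The Random-Facet simplex algorithm on combinatorial cubes. *Random Structures & Algorithms*, 20(3):353–381, 2002.

[5] S. Har-Peled. *Geometric Approximation Algorithms*. American Mathematical Society, 2011.

[6] S. Har-Peled. Shortest path in a polygon using sublinear space. arXiv:1412.0779. Preliminary version in *Proc. Symposium on Computational Geometry (SoCG)*, 2015.

[7] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[8] R. Seidel. Small-dimensional linear programming and convex hulls made easy. *Discrete Comput. Geom.*, 6:423–434, 1991.

[9] M. Sharir and E. Welzl. A combinatorial bound for linear programming and related problems. In *Proc. 9th Symposium on Theoretical Aspects of Computer Science (STACS)*, volume 577 of *Lecture Notes in Computer Science*. Springer-Verlag, 1992.
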